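# The Least Error of Real Quadratic Measurements of a Gaussian Signal at Large Sampling Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real standard Gaussian vector of length $N$ is estimated, up to sign, from $M=\alpha N$ quadratic forms. The forms have average variance at most $N$ and are observed in Gaussian noise of fixed variance $v_w$, the scaling used by Zhu for quadratic message passing (QMP). We minimize the mean square error over all measurement matrices and all estimators. As $N\to\infty$ and then $\alpha\to\infty$, the minimum is $v_w/(2M-(1+o(1))N)$. The usual van Trees bound gives only $v_w/(2M)$, while i.i.d. Gaussian matrices asymptotically cannot go below $v_w/(2M-2N)$. A design built from Hurwitz–Radon matrices attains the minimum to this order. Thus the value $v_w/(2M-N)$, which the state evolution of QMP predicts for Gaussian matrices, is out of reach for those matrices and is, to this order, the limit for all matrices.

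## I. Introduction

We consider the estimation of a signal $x\sim\mathsf N(0,I_N)$ from

$$
y_i=z_i+w_i,\qquad z_i=x^{\mathsf T}A_ix,\qquad i=1,\dots,M. \tag{1}
$$

The noise terms $w_i\sim\mathsf N(0,v_w)$ are independent, and $v_w>0$ is fixed. Only the symmetric part of $A_i\in\mathbb R^{N\times N}$ enters (1), so we take $A_i$ symmetric unless stated otherwise. The matrices may be chosen freely under the power constraint

$$
\sum_{i=1}^M\operatorname{Var}z_i=2\sum_{i=1}^M\|A_i\|_{\rm F}^2\le MN. \tag{2}
$$

Up to a factor $1+o(1)$, this is the power of the matrices with i.i.d. $\mathsf N(0,1/N)$ entries used in [1].

The choice of quadratic measurements has been studied in two settings:

- **Phase retrieval:** Shlezinger, Dabora and Eldar [2] design rank-one measurements by maximizing mutual information, and find the optimum at low signal-to-noise ratio.
- **Observation selection:** Hashemi, Ghasemi, Vikalo and Topcu [3] select quadratic observations using the van Trees bound as a proxy for the error.

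For Gaussian matrices, Huang, Gupta and Dokmanić [4] proved that Wirtinger flow recovers the signal from $O(N)$ noiseless measurements. Fyodorov [5] studied the least-squares error by the replica method. Zhu [1] proposed QMP together with a heuristic state evolution (SE). However, these works keep the measurement ensemble fixed.

For arbitrary matrices, Wang and Xu [6] study how many measurements are needed for injectivity. Sun and Xu [7] determine optimal worst-case condition numbers for positive semidefinite matrices when $M$ is unrestricted. Cramér–Rao bounds for a given phase retrieval system appear in [8]. None of these results determines the least average error at a given sampling ratio.

Since (1) does not determine the sign of $x$, we define the mean square error of an estimator $\hat x(y)$ by

$$
\mathrm{MSE}=\frac1N\,\mathbb E\min_{\pm}\|\hat x\mp x\|^2 .
$$

For $M=\lfloor\alpha N\rfloor$, let $e_-(\alpha)$ and $e_+(\alpha)$ be the lower and upper limits, as $N\to\infty$, of

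$$
\frac N{v_w}\ \inf_{\{A_i\}\text{ obeying (2)}}\ \inf_{\hat x}\ \mathrm{MSE}.
$$

The van Trees bound used in [3], minimized over designs, has the value $1/(2\alpha)$ in these units. The Cramér–Rao value for Gaussian matrices is $1/(2\alpha-2)$. We are not aware of earlier results that narrow this gap for large $\alpha$. We close it.

**Theorem 1.** *There are absolute constants $C$ and $\alpha_0$ such that, in the model (1)–(2), for every $v_w>0$ and $\alpha\ge\alpha_0$,*

$$
\frac1{2\alpha-1+C/\log\alpha}\ \le\ e_-(\alpha)\ \le\ e_+(\alpha)\ \le\ \frac1{2\alpha-1-C/\sqrt{\log\alpha}} .
$$

Measured against the van Trees value, Gaussian matrices therefore lose at least $N$ measurements, and the best matrices lose $(1/2+o(1))N$. For linear measurements, a tight frame loses none.

**Organization:** Section II constructs the design. Section III proves the lower bound. Section IV compares the result with Gaussian matrices and with the SE of QMP.

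There are two main contributions.

(i) We prove the upper bound with matrices that have $O(1)$ nonzero entries each. The estimator solves $O(N)$ problems whose size does not depend on $N$.

(ii) We prove the lower bound with no assumption on the matrices beyond (2). It covers all estimators, so it also holds when the $y_i$ are quantized or otherwise processed.

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\preceq$ is the semidefinite order. The constants $C,c>0$ may change from line to line. They are absolute except in Section II-A, where they may depend on everything but $N$.

## II. The Hurwitz–Radon Design

The design has two ingredients: a way of repeating a quadratic map of fixed dimension along the signal, and a map whose Fisher information is nearly as flat as possible.

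### A. From a Block Map to Measurement Matrices

A *block map* is a homogeneous quadratic map $F:\mathbb R^n\to\mathbb R^m$, with $n\ge14$, such that for some $c>0$ and all $x,x'$,

$$
\|F(x)-F(x')\|\ge c\,\|x-x'\|\,\|x+x'\|. \tag{3}
$$

Let $J(x)$ be its Jacobian and $H=J^{\mathsf T}J$. By (3), $H(x)\succeq4c^2\|x\|^2I$. Hence the *loss*

$$
f(F)=\frac1{n^2}\,\mathbb E\operatorname{Tr}H\cdot\mathbb E\operatorname{Tr}H^{-1},\qquad x\sim\mathsf N(0,I_n),
$$

is finite.

**Lemma 1.** *If $F$ is a block map and $\alpha>m/n$, then $e_+(\alpha)\le f(F)/(2\alpha)$.*

*Proof.* We estimate each block up to sign and then propagate relative signs, in the spirit of [9].

**Step 1.1 (measurements).** Split $x$ into blocks of length $n$, with a last block of length in $[n,2n)$. Apply $F$ to each block but the last. On the last block use $u\mapsto uu^{\mathsf T}$, which satisfies (3).

Group the blocks into windows of $k+1$ consecutive blocks, with adjacent windows sharing one block. The last window may be shorter. For a nonempty proper subset $S$ of the blocks in a window, let $x^S$ be the window's signal with those blocks negated. For each window choose a quadratic map $q$ into $\mathbb R^7$ such that

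$$
\mathbb E\,\|q(x)-q(x^S)\|^{-6}<\infty\quad\text{for every }S. \tag{4}
$$

Such a map exists. If $q$ has i.i.d. standard Gaussian coefficients, then given $x$ the difference is $\mathsf N(0,8\|x_S\|^2\|x_{S^c}\|^2I_7)$, so the average of (4) over $q$ is finite. Only finitely many window shapes occur, and we fix one $q$ for each shape.

For large $k$, the number of measurements is $(m+7/k)N/n+O(1)\le M$. Pad with zero matrices. Multiply the block maps by $s$ and the window maps by $\eta s$, where $\eta>0$ is small and fixed. Since $\sum_j\operatorname{Var}F_j=\frac12\mathbb E\operatorname{Tr}H$, equality in (2) gives

$$
\sigma^2:=\frac{v_w}{s^2}=\frac{v_w}{2Mn}\big(\mathbb E\operatorname{Tr}H+O(\eta^2)+o(1)\big)=\Theta(1/N). \tag{5}
$$

**Step 1.2 (block estimates).** For a block $u$ we observe $F(u)+\sigma\xi$, with $\xi$ standard Gaussian. Let $\hat u$ be a least-squares estimate, so that $\|F(\hat u)-F(u)\|\le2\sigma\|\xi\|$. Because $\max_\pm\|\hat u\pm u\|\ge\|u\|$, inequality (3) gives

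$$
\min_\pm\|\hat u\mp u\|\le C\sigma\|\xi\|/\|u\|. \tag{6}
$$

With the better sign, the normal equations give $(\hat u-u)/\sigma\to H^{-1}J^{\mathsf T}\xi$ as $\sigma\to0$. By (6) and dominated convergence, the block error is $\sigma^2(\mathbb E\operatorname{Tr}H^{-1}+o(1))$. The last block contributes $O(\sigma^2)$. By (5), the block errors sum to

$$
v_wf(F)/(2\alpha)+O(\eta^2)+o(1).
$$

**Step 1.3 (signs).** In each window, choose the signs of the block estimates that best fit the seven window measurements. Align successive windows on their shared block.

Outside an event of probability $O(N^{-2.04})$, a given window has the following three properties:

- All its blocks have norm at least $N^{-0.15}$. This uses $n\ge14$.
- All its signal coordinates and normalized noise variables are at most $\log N$ in absolute value.
- $\|q(x)-q(x^S)\|\ge N^{-0.34}$ for all $S$. This uses (4) and Markov's inequality.

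By (6), the noise and the block errors then change the residual of each sign pattern by $O(N^{-0.35}\log^2N)$. The correct relative signs are therefore selected.

Hence the event $\mathcal B$ that some window fails has probability $O(N^{-1.04})$. On $\mathcal B$, the squared error is at most $8\|x\|^2$ plus twice the sum of the squared block errors. For the first term,

$$
\mathbb E\|x\|^2\mathbf 1_{\mathcal B}\le2N\,\mathbb P(\mathcal B)+\mathbb E\|x\|^2\mathbf 1_{\{\|x\|^2>2N\}}\to0 .
$$

By (6) and Cauchy–Schwarz, the second term contributes at most $CN\sigma^2\mathbb P(\mathcal B)^{1/2}\to0$. Letting $\eta\to0$ proves the lemma. ∎

### B. Construction of the Block Map

**Lemma 2.** *For $\alpha\ge\alpha_0$ there is a block map with $m/n<\alpha$ and*

$$
f(F)\le1+\frac{1+C/\sqrt{\log\alpha}}{2\alpha}.
$$

*Proof.*

**Step 2.1 (a norm-preserving product).** Let $r$ be the largest power of two with $\ell:=2^r\le\sqrt\alpha$. Then $\ell>\alpha^{1/4}$. With the real Pauli matrices $\sigma_x,\sigma_z$, put

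$$
\Gamma_j=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I_2^{\otimes(r-j)},\qquad j=1,\dots,r.
$$

These $\ell\times\ell$ matrices are symmetric, orthogonal and pairwise anticommuting. Write $[u]$ for $u\in\mathbb R^\ell$ arranged as an $r\times(\ell/r)$ matrix, and define

$$
u\circ v=\Big(\sum_{j=1}^r[u]_{jt}\,\Gamma_jv\Big)_{t\le\ell/r}\in\mathbb R^{\ell^2/r}.
$$

Anticommutation gives $\|u\circ v\|=\|u\|\|v\|$. This is the classical Hurwitz–Radon sum-of-squares formula of size $O(\ell^2/\log\ell)$; see [10].

The linear map $L:u\otimes v\mapsto u\circ v$ satisfies $LL^{\mathsf T}=rI$. Consequently,

$$
\|L^{\mathsf T}L\|_{\rm F}^2=r\ell^2. \tag{7}
$$

**Step 2.2 (the map).** We use the restricted isometry theorem of Candès and Plan [11, Thm. 2.3] in the following form. There is an absolute integer $C_0$ such that, for every $n$, some linear map $\mathcal L:\mathbb R^{n\times n}\to\mathbb R^{C_0n}$ satisfies

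$$
\|U\|_{\rm F}\le\|\mathcal LU\|\le2\|U\|_{\rm F}\quad\text{whenever }\operatorname{rank}U\le2.
$$

Let $d$ be the largest integer for which $\beta:=d\ell/(2r)$ is less than $\alpha-C_0$. Then $\beta=\alpha-O(\sqrt\alpha)$ and $\sqrt\alpha\le d\le\alpha$. Put $n=(d+1)\ell$ and write $x=(u_0,\dots,u_d)$ with $u_a\in\mathbb R^\ell$. Define

$$
F(x)=\left(\frac{(u_a\circ u_b)_{a<b}}{\sqrt{d\ell}},\ \ \frac{\mathcal L(xx^{\mathsf T})}{\alpha\sqrt n}\right).
$$

Here $m/n=\beta+C_0<\alpha$. The second component ensures (3), because

$$
\|xx^{\mathsf T}-x'x'^{\mathsf T}\|_{\rm F}^2\ge\tfrac12\|x-x'\|^2\|x+x'\|^2 .
$$

Write $H=(I+Y)+H_1$, according to the two components. Then

$$
\frac{2\|x\|^2}{\alpha^2n}I\preceq H_1\preceq\frac{16\|x\|^2}{\alpha^2n}I. \tag{8}
$$

For $h=(h_0,\dots,h_d)$,

$$
d\ell\;h^{\mathsf T}(I+Y)h=\sum_a\|h_a\|^2\sum_{b\ne a}\|u_b\|^2+2\sum_{a<b}\langle h_a\circ u_b,\;u_a\circ h_b\rangle. \tag{9}
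$$

**Step 2.3 (second moment).** By (9), $\mathbb EY=0$. Each diagonal block of $Y$ is a multiple of the identity, and the multiplier has variance $2/(d\ell)$. By (7), each of the $(d+1)d$ off-diagonal blocks has expected squared Frobenius norm $r\ell^2/(d\ell)^2$. Therefore

$$
\frac1n\,\mathbb E\operatorname{Tr}Y^2=\frac{2+r}{d\ell}=\frac{1+2/r}{2\beta}. \tag{10}
$$

This is about half the variance $1/\beta$ of the Marchenko–Pastur law at the same sampling ratio.

**Step 2.4 (smallest eigenvalue).** Let $Q(v)$ be the matrix with columns $\Gamma_k\Gamma_jv$, $j<k$. Products of two or four distinct $\Gamma_j$ are traceless, so $\mathbb E\,Q(u_a)^{\mathsf T}Q(u_a)=\ell I$. Also $\mathbb E\,[u_a][u_a]^{\mathsf T}=(\ell/r)I$.

Let $\mathcal G$ be the event that, for all $a$, every entry of these two matrices is within $\ell/r^2$ of its mean. Each entry is a Gaussian quadratic form in $\ell$ variables whose matrix has norm at most one. Bernstein's inequality gives

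$$
p:=\mathbb P(\mathcal G^c)\le Cdr^4e^{-c\ell/r^4}\le\alpha^{-8}.
$$

On $\mathcal G$ we have

$$
\big|\|u_a\|^2-\ell\big|\le\ell/r,\qquad\|[u_a]\|^2\le2\ell/r,\qquad\|Q(u_a)\|^2\le2\ell .
$$

Anticommutation gives

$$
\langle h_a\circ u_b,u_a\circ h_b\rangle=\langle h_a,u_a\rangle\langle h_b,u_b\rangle+\sum_{j<k}\big([h_a][u_a]^{\mathsf T}-[u_a][h_a]^{\mathsf T}\big)_{jk}\langle\Gamma_k\Gamma_ju_b,h_b\rangle .
$$

On $\mathcal G$, the last sum is at most $\ell\sqrt{8/r}\,\|h_a\|\|h_b\|$ in absolute value. The first terms contribute at least $-\sum_a\langle h_a,u_a\rangle^2\ge-2\ell\|h\|^2$ to (9). Since $2\sum_{a<b}\|h_a\|\|h_b\|\le d\|h\|^2$, on $\mathcal G$ we obtain

$$
Y\succeq-\theta I,\qquad\theta=\frac1r+\frac2d+\sqrt{\frac8r}\le\frac C{\sqrt{\log\alpha}} .
$$

**Step 2.5 (the loss).** The identity $(I+Y)^{-1}=I-Y+Y^2(I+Y)^{-1}$ shows that, on $\mathcal G$,

$$
\operatorname{Tr}H^{-1}\le n-\operatorname{Tr}Y+\frac{\operatorname{Tr}Y^2}{1-\theta}.
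$$

Since $\mathbb EY=0$, Cauchy–Schwarz and (10) give $|\mathbb E\,\mathbf 1_{\mathcal G}\operatorname{Tr}Y|\le n\sqrt p$. Cauchy–Schwarz and (8) give $\mathbb E\,\mathbf 1_{\mathcal G^c}\operatorname{Tr}H^{-1}\le\alpha^2n\sqrt p$. Finally, $\mathbb E\operatorname{Tr}H\le n(1+16/\alpha^2)$. Hence

$$
f(F)\le\Big(1+\frac{16}{\alpha^2}\Big)\Big(1+\frac{1+2/r}{2\beta(1-\theta)}+\frac2{\alpha^2}\Big),
$$

which proves the lemma. ∎

Lemmas 1 and 2 give the upper bound of Theorem 1.

## III. Lower Bound for All Designs

Put $B_i=\sqrt{2/M}\,A_i$ and $\varepsilon=v_w/(2M)$. The Fisher information of (1) is $G(x)/\varepsilon$, where

$$
G(x)=\sum_iB_ixx^{\mathsf T}B_i,\qquad\bar G=\mathbb EG=\sum_iB_i^2 .
$$

The constant in Theorem 1 comes from the symmetry of the $B_i$. When $\operatorname{Tr}\bar G=N$, identity (13) below yields $\mathbb E\|G-I\|_{\rm F}^2\ge N^2/(2M)$. This is a quadratic analogue of the Welch bound [12]. The symmetry argument is related to the rigidity of quadratic minimal immersions of spheres [13].

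This second-moment bound does not suffice, because a few large eigenvalues can carry the second moment at little cost in error. Section IV-B gives an example of this effect. Most of the proof serves to control such eigenvalues.

**Step 1) A weighted van Trees inequality.** The following is the weighted bound of [14], [15], adapted to the sign ambiguity.

**Lemma 3.** *Let $W(x)$ be a symmetric matrix of polynomials of degree at most $k$, and let $\omega=\mathbb E\|W\|_{\rm F}^2$. For any matrices $A_i$ and any estimator,*

$$
N\cdot\mathrm{MSE}\ge\varepsilon\Big[2\,\mathbb E\operatorname{Tr}W-\mathbb E\operatorname{Tr}(W^2G)-2\sqrt\omega-(k+1)\varepsilon\omega\Big]. \tag{11}
$$

*Proof.* Let $\Pi_y$ be the orthogonal projector onto $\hat x(y)^\perp$. Then $\|\Pi_yx\|\le\min_\pm\|\hat x\mp x\|$. With $p$ the joint density of $(x,y)$, set

$$
\psi=-p^{-1}\operatorname{div}_x(pW)=(Wx-\operatorname{div}W)-W\nabla_x\log p(y|x),
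$$

where the divergence is taken row by row. Integration by parts gives

$$
\mathbb E\langle\Pi_yx,\psi\rangle=\mathbb E\operatorname{Tr}(\Pi_yW)\ge\mathbb E\operatorname{Tr}W-\sqrt\omega .
$$

The second part of $\psi$ has mean zero given $x$, and its second moment is $\mathbb E\operatorname{Tr}(W^2G)/\varepsilon$. For each row $v$ of $W$, Gaussian integration by parts and the Hermite expansion give

$$
\mathbb E(\langle x,v\rangle-\operatorname{div}v)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{Tr}\big((\nabla v)^2\big)\le(k+1)\,\mathbb E\|v\|^2 .
$$

Expanding $\mathbb E\|\Pi_yx-\varepsilon\psi\|^2\ge0$ proves (11). ∎

Scaling up the $A_i$ cannot increase the least error, since an estimator may add noise. We therefore assume equality in (2), which means $\operatorname{Tr}\bar G=N$. Call $W$ *admissible* if it is symmetric, has degree at most two, and satisfies $\mathbb E\|W\|_{\rm F}^2\le2N$. Define

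$$
\mathcal J(W)=2\,\mathbb E\operatorname{Tr}W-\mathbb E\operatorname{Tr}(W^2G)-N .
$$

**Proposition 1.** *If $\alpha\ge\alpha_0$, $M\le\alpha N$ and $\operatorname{Tr}\bar G=N$, then some admissible $W$ satisfies*

$$
\mathcal J(W)\ge\Big(\frac12-\frac C{\log\alpha}\Big)\frac N\alpha .
$$

For admissible $W$, inequality (11) reads $N\cdot\mathrm{MSE}/v_w\ge(N+\mathcal J(W)-o(N))/(2M)$, uniformly over designs. The proposition therefore implies the lower bound of Theorem 1.

Steps 2–7 prove the proposition. We may assume that

$$
\mathcal J(W)\le N/\alpha\quad\text{for every admissible }W, \tag{12}
$$

since otherwise we are done. Put $\delta=1/\log\alpha$ and $g=1+\delta\le2$.

**Step 2) Operators on matrices.** Write a linear operator $X$ on square matrices through its entries $X_{ak,bl}$. Define its partial transpose and partial trace by

$$
(X^\tau)_{ak,bl}=X_{al,bk},\qquad(\operatorname{Tr}_2X)_{ab}=\sum_kX_{ak,bk}.
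$$

The map $\tau$ is a self-adjoint isometry for the Frobenius inner product, and it preserves symmetric operators. The map $\operatorname{Tr}_2$ preserves $\preceq$. Let $\Omega$ be the operator $U\mapsto U^{\mathsf T}$.

To a family of symmetric matrices $B_i$ attach the symmetric operators

$$
K(U)=\sum_i\langle B_i,U\rangle B_i,\qquad\Phi(U)=\sum_iB_iUB_i,\qquad D=K+K^\tau .
$$

Write $\Phi=\Phi_++\Phi_-$ for the parts acting on symmetric and on antisymmetric matrices. We need five facts.

(a) Comparing entries gives $K^\tau=\Phi\Omega=\Phi_+-\Phi_-$ and $\Phi^\tau=\Phi$. Hence $\|\Phi\|_{\rm F}=\|K\|_{\rm F}$, and the operator $\frac12(D-\Phi)=\frac12K-\Phi_-$ is fixed by $\tau$.

(b) We have $\|\Phi\|\le\|\sum_iB_i^2\|$, because $|\langle U,\Phi U\rangle|\le\sum_i\|B_iU\|_{\rm F}\|UB_i\|_{\rm F}$. Since $\Phi=\sum_iB_i\otimes B_i$, we also have

$$
\operatorname{Tr}\Phi^3=\sum_{i,j,k}\big(\operatorname{Tr}B_iB_jB_k\big)^2\ge0 .
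$$

(c) If the $B_i$ are mutually orthogonal in the Frobenius inner product and $\mu_i=\|B_i\|_{\rm F}^2$, then

$$
\operatorname{Tr}_2K^2=\operatorname{Tr}_2\Phi^2=\sum_i\mu_iB_i^2 .
$$

(d) If $X\succeq0$, then $\|X^\tau\|\le\|\operatorname{Tr}_2X\|$. Indeed, write $X=\sum_j\langle U_j,\cdot\rangle U_j$, so that $\operatorname{Tr}_2X=\sum_jU_jU_j^{\mathsf T}$. Then

$$
|\langle U,X^\tau U\rangle|=\Big|\sum_j\operatorname{Tr}\big((U^{\mathsf T}U_j)^2\big)\Big|\le\sum_j\|U^{\mathsf T}U_j\|_{\rm F}^2\le\|\operatorname{Tr}_2X\|\,\|U\|_{\rm F}^2 .
$$

For every symmetric $X$, renaming indices also gives $\operatorname{Tr}_2\big((X^\tau)^2\big)=\operatorname{Tr}_2(X^2)$.

(e) Let $X$ be symmetric with $X\Omega=X$, and put $X^\circ=X^\tau\Omega$. Its entries are $X^\circ_{ak,bl}=X_{ab,kl}$, so $X^\circ$ is symmetric and fixed by $\tau$. The operators $X,X^\tau,X^\circ$ correspond to the three pairings of four indices. Their sum $\bar X$ is therefore invariant under all permutations of the indices. Any tensor with this invariance has the same inner product with $X$, $X^\tau$ and $X^\circ$. In particular,

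$$
\|\bar X\|_{\rm F}^2=3\|X\|_{\rm F}^2+6\langle X,X^\tau\rangle .
$$

For $X=K$ we have $K^\circ=\Phi$, and we obtain

$$
\bar K=D+\Phi=K+2\Phi_+,\qquad\|D\|_{\rm F}^2=\|K\|_{\rm F}^2+\tfrac13\|\bar K\|_{\rm F}^2 . \tag{13}
$$

**Step 3) Removing strong directions.** Let $\Pi$ project onto the span $V$ of the eigenvectors of $\bar G$ with eigenvalue at most $g$. Put $\nu=\operatorname{Tr}((I-\Pi)\bar G)$. The rank of $I-\Pi$ is at most $\nu/g$. With $t=\delta/g$,

$$
\mathcal J\big(I-t(I-\Pi)\big)\ge(2t-t^2)\nu-2t\nu/g=t^2\nu .
$$

By (12), $\nu\le4N/(\alpha\delta^2)$.

From now on $B_i$ denotes the compression of the original matrix to $V$, and $K,\Phi,D$ refer to the compressed family. The quantities $G$, $\bar G$ and $\mathcal J$ keep their original meaning.

An orthogonal transformation of the index $i$ does not change $K$, $\Phi$ or $\sum_iB_i^2$. We may thus assume that the $B_i$ are mutually orthogonal. With $\mu_i=\|B_i\|_{\rm F}^2$,

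$$
\sum_iB_i^2\preceq gI,\qquad N-2\nu\le\sum_i\mu_i\le N. \tag{14}
$$

Let $Z=Z^\tau$ be a symmetric operator on matrices over $V$. In an orthonormal basis of $V$, define

$$
\Psi_{ab}(x)=\frac12\sum_{k,l}Z_{ak,bl}\,(x_kx_l-\mathbb Ex_kx_l),
$$

and extend $\Psi$ by zero outside $V$. The same formula with $D$ in place of $Z$ gives $\mathbb E[\Pi(G-\bar G)\Pi\mid\Pi x]$.

For symmetric matrices $U_j$ and $q_j=\frac12(x^{\mathsf T}U_jx-\operatorname{Tr}U_j)$, Wick's formula gives

$$
\mathbb Eq_1q_2=\tfrac12\operatorname{Tr}(U_1U_2),\qquad\mathbb Eq_1q_2q_3=\operatorname{Tr}(U_1U_2U_3).
$$

Applying these entry by entry yields

$$
\mathbb E\operatorname{Tr}\Psi^2=\tfrac12\|Z\|_{\rm F}^2,\qquad
\mathbb E\operatorname{Tr}(\Psi G)=\tfrac12\langle Z,D\rangle,\qquad
\mathbb E\operatorname{Tr}\big(\Psi^2(G-\bar G)\big)=\langle Z^2,D\rangle .
$$

Since $\Pi\bar G\Pi\preceq gI$, it follows that

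$$
\mathcal J(I-\Psi)\ge\langle Z,D\rangle-\frac g2\|Z\|_{\rm F}^2-\langle Z^2,D\rangle . \tag{15}
$$

The weight $I-\Psi$ is admissible whenever $\|Z\|_{\rm F}^2\le2N$.

**Step 4) Controlling strong measurements.** Let $S=\sum_i\mu_i\min(\mu_i,1)\le N$. Rescale each $B_i$ with $\mu_i>1$ to unit Frobenius norm, and let $K',\Phi'$ belong to the resulting family. Put $Z'=\frac12K'-\Phi'_-$. By (a), (b) and (14),

$$
\langle Z',D\rangle=2\langle Z',K\rangle=S,\qquad\|Z'\|_{\rm F}^2\le\tfrac54S,
$$

$$
\langle Z'^2,D\rangle\le\tfrac14S+g\|Z'\|_{\rm F}^2\le\tfrac{11}4S .
$$

With $Z=Z'/8$, inequality (15) gives $\mathcal J\ge S/16$. Hence $S\le16N/\alpha$ by (12).

Let $P(t)=\sum_{\mu_i>t}\mu_i$. Since $\int_0^1P(t)\,dt=S$, some $\kappa\in[\alpha^{-3/4},\alpha^{-1/2}]$ satisfies

$$
\kappa P(\kappa)\le4\delta S\le64\,\delta N/\alpha . \tag{16}
$$

Use the subscript $0$ for the subfamily with $\mu_i\le\kappa$, and the subscript $1$ for the rest. Put

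$$
R=\|K_0\|_{\rm F}^2=\sum_{\mu_i\le\kappa}\mu_i^2 .
$$

For large $\alpha$, (14) and (16) give $\sum_{\mu_i\le\kappa}\mu_i\ge(1-\delta)N$. This sum has at most $\alpha N$ terms. Cauchy–Schwarz and $R\le S$ therefore give

$$
(1-2\delta)\frac N\alpha\le R\le16\frac N\alpha . \tag{17}
$$

**Step 5) Choice of the weight.** From here on, $\Phi_\pm$ denote the two parts of $\Phi_0$. Let $X$ be the square of the positive part of $\Phi_+$. Let $u=\langle X,\Phi_+\rangle$, which is the sum of the cubes of the positive eigenvalues of $\Phi_+$. Then

$$
0\preceq X\preceq\Phi_0^2,\qquad\operatorname{Tr}X\le R,\qquad\|X\|_{\rm F}^2\le gu,\qquad0\le u\le gR .
$$

Facts (c) and (d) give $\|X^\circ\|=\|X^\tau\|\le g\kappa$. In (15) we choose

$$
Z=\tfrac12(D_0-\Phi_0)+X^\circ=-\Phi_-+\Delta,\qquad\Delta=\tfrac12K_0+X^\circ .
$$

This operator is symmetric and fixed by $\tau$. Moreover, $\|\Delta\|\le3\kappa$ and $\|Z\|_{\rm F}^2\le CR$. By (17), the weight is admissible for large $\alpha$.

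**Step 6) Contribution of the weak measurements.** Put $T=\bar K_0$, so that $D_0-Z=\frac12T-X^\circ$. By (e) and (13),

$$
\begin{aligned}
\langle Z,D_0\rangle-\tfrac12\|Z\|_{\rm F}^2
&=\tfrac12\|D_0\|_{\rm F}^2-\tfrac12\big\|\tfrac12T-X^\circ\big\|_{\rm F}^2\\
&=\tfrac12R+\tfrac1{24}\|T\|_{\rm F}^2+\tfrac12\langle T,X\rangle-\tfrac12\|X\|_{\rm F}^2\\
&=\tfrac12R+\tfrac1{24}\|T-2\bar X\|_{\rm F}^2+\langle T,X\rangle-\|X\|_{\rm F}^2-\langle X,X^\tau\rangle .
\end{aligned}
$$

Since $K_0$ and $X$ are positive semidefinite, $\langle T,X\rangle=\langle K_0,X\rangle+2u\ge2u$. Also $\langle X,X^\tau\rangle\le g\kappa R$. Thus

$$
\langle Z,D_0\rangle-\tfrac12\|Z\|_{\rm F}^2\ge\tfrac12R+(1-\delta)u-2\kappa R . \tag{18}
$$

For the cubic term, $Z^2-\Phi_-^2=Z\Delta-\Delta\Phi_-$ has Frobenius norm at most $C\kappa\sqrt R$, and $\|D_0\|_{\rm F}\le2\sqrt R$. On antisymmetric matrices, $D_0=-\Phi_-$. The inequality $\operatorname{Tr}\Phi_0^3\ge0$ from (b) now gives

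$$
\langle Z^2,D_0\rangle\le-\operatorname{Tr}\Phi_-^3+C\kappa R\le\operatorname{Tr}\Phi_+^3+C\kappa R\le u+C\kappa R . \tag{19}
$$

The loss $u$ in (19) can be of order $R$. The term $X^\circ$ was added to $Z$ so that the gain in (18) pays for it.

**Step 7) Contribution of the strong measurements.** The operator $K_1$ is positive semidefinite, vanishes on antisymmetric matrices, and has trace $P(\kappa)$. On symmetric matrices, $Z$ agrees with $\Delta$. Therefore

$$
\langle Z,D_1\rangle=2\langle\Delta,K_1\rangle\ge-6\kappa P(\kappa),\qquad\langle Z^2,K_1\rangle\le9\kappa^2P(\kappa).
$$

It remains to bound $\langle Z^2,K_1^\tau\rangle$. We have

$$
Z^2\preceq3\big(\tfrac14K_0^2+\Phi_0^2+(X^\circ)^2\big),\qquad(X^\circ)^2=X^\circ(X^\circ)^{\mathsf T}=(X^\tau)^2,\qquad X^2\preceq g^2\Phi_0^2 .
$$

Facts (c) and (d) then give $\|(Z^2)^\tau\|\le\|\operatorname{Tr}_2Z^2\|\le C\kappa$. Hence

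$$
\langle Z^2,K_1^\tau\rangle=\langle(Z^2)^\tau,K_1\rangle\le C\kappa P(\kappa).
$$

Substitute these bounds, (18) and (19) into (15), with $D=D_0+D_1$. Using (16), (17) and $\kappa\le\delta$, we obtain

$$
\mathcal J(I-\Psi)\ge\frac R2-C(\delta+\kappa)R-C\kappa P(\kappa)\ge\Big(\frac12-C\delta\Big)\frac N\alpha .
$$

This proves Proposition 1 and completes the proof of Theorem 1. ∎

## IV. Comparison and Discussion

### A. Gaussian Matrices and the SE of QMP

Here the $A_i$ have i.i.d. $\mathsf N(0,1/N)$ entries and are not symmetrized, as in [1]. The following routine consequence of Lemma 3 shows that their Cramér–Rao value bounds every estimator.

**Proposition 2.** *Let $\alpha>1$ and $M=\lfloor\alpha N\rfloor$. With the error averaged over these matrices, every sequence of estimators in the model (1) satisfies*

$$
\liminf_{N\to\infty}\frac{N\cdot\mathrm{MSE}}{v_w}\ge\frac1{2\alpha-2}.
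$$

*Proof.* Given $x$, the matrix $G$ is the sample covariance of $M$ independent centered Gaussian vectors with covariance $(\|x\|^2I+xx^{\mathsf T})/N$. Its expected spectral moments therefore converge to those of the Marchenko–Pastur law $\pi$ with ratio $1/\alpha$ [16]. This law has compact support in $(0,\infty)$, and $\int\lambda^{-1}d\pi=\alpha/(\alpha-1)$.

Apply (11) conditionally on the matrices, with $W=\varphi(G)$ for a fixed polynomial $\varphi$, and average. The lower limit is at least

$$
\frac1{2\alpha}\int\big(2\varphi(\lambda)-\lambda\varphi(\lambda)^2\big)\,d\pi(\lambda).
$$

Let $\varphi$ approach $1/\lambda$ uniformly on the support. ∎

We next evaluate the SE of [1, Algorithm 2] to leading order for the prior and channel of (1). This evaluation serves only as a comparison and is not used in any proof.

Read Lines 15 and 18 of that algorithm as the usual extrinsic updates. At a fixed point with variance $O(1/N)$, Lines 4–11 give an effective noise variance $v_w+O(1/N)$. Line 14 then returns the normalized trace of the inverse of

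$$
I+\frac1{v_w}\sum_{i=1}^M\Big(A_im_im_i^{\mathsf T}A_i^{\mathsf T}+A_i^{\mathsf T}m_i'm_i'^{\mathsf T}A_i\Big),\qquad\|m_i\|^2\approx\|m_i'\|^2\approx N .
$$

To leading order the sum is a Wishart matrix with $2M$ degrees of freedom, so the predicted error is $v_w/(2M-N)$. The true Fisher information is built from the $M$ vectors $(A_i+A_i^{\mathsf T})x$. It has the same mean to leading order but half as many degrees of freedom.

Two remarks follow.

(i) For the Gaussian prior and every $\alpha>1$, the predicted error is below the bound of Proposition 2. No algorithm attains it with Gaussian matrices.

(ii) For large $\alpha$, Theorem 1 shows that other matrices attain the prediction, up to a term in the denominator that is a vanishing fraction of $N$. No matrices improve on it by more than such a term.

### B. An Explicit Design Near $M=4N$

The experiments of [1] use $M=4N$. Gaussian matrices are already suboptimal just above this ratio.

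Identify $\mathbb R^{14}$ with $\mathbb C^7$ and let $F(\zeta)=\zeta\zeta^{\mathsf T}$, without conjugation. The values lie in the complex symmetric matrices, a real Euclidean space of dimension $56$ under the Frobenius norm. The identity

$$
\|ab^{\mathsf T}+ba^{\mathsf T}\|_{\rm F}^2=2\|a\|^2\|b\|^2+2|a^{\mathsf H}b|^2
$$

gives (3). It also shows that $H$ has the eigenvalue $2\|\zeta\|^2$ twelve times and the eigenvalue $4\|\zeta\|^2$ twice. Since $\mathbb E\|\zeta\|^2=14$ and $\mathbb E\|\zeta\|^{-2}=1/12$,

$$
f(F)=\frac{(32\cdot14)\,(13/24)}{14^2}=\frac{26}{21}.
$$

Lemma 1 gives $e_+(\alpha)\le13/(21\alpha)$ for every $\alpha>4$. As $\alpha\downarrow4$, the values compare as follows.

| | $N\cdot\mathrm{MSE}/v_w$ |
|---|---|
| Gaussian matrices, any estimator | at least $1/6\approx0.167$ |
| Complex squaring on blocks | at most $13/84\approx0.155$ |
| Prediction of the SE of QMP | $1/7\approx0.143$ |

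When normalized to mean one, the spectrum of this $H$ has variance $1/4$, the same as for Gaussian matrices. Yet $f(F)-1=5/21$ is less than $1/4$. The spectral variance is therefore not a lower bound on the excess error, which is why Section III needs the third-order inequality (19).

## V. Conclusion

For a real standard Gaussian signal under the scaling (1)–(2), the least error over all quadratic measurements is $v_w/(2M-(1+o(1))N)$, as $N\to\infty$ and then $M/N\to\infty$. Hurwitz–Radon products recover half of the gap between the Gaussian value and the van Trees value, and no design recovers more. The error terms in Theorem 1 decay only logarithmically in the sampling ratio. We have not determined the exact optimum at a fixed ratio, nor the optimum for complex signals or other priors.
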